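# Asymptotically shortest confidence intervals for Langevin means from noisy drift queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic length of the shortest confidence interval for the invariant mean $\pi h$ of a diffusion whose drift is available only through $m$ adaptively placed noisy evaluations. The dimension is fixed and the drift is Lipschitz and dissipative. Each evaluation has fresh, centered noise with a fourth-moment bound, and computation between evaluations is unrestricted. Let $f$ solve the Poisson equation for $h$, and let the unknown noise covariance $\Sigma$ satisfy a weighted Lipschitz bound and be invertible almost everywhere. The optimal half-width at level $1-\alpha$ is then

$$(1+o(1))\,\pi\big(|\Sigma^{1/2}\nabla f|\big)\,\frac{\Phi^{-1}(1-\alpha/2)}{\sqrt m},$$

whenever $\alpha\le1/2$ and $\log(1/\alpha)=o(m)$. One procedure attains this length at every such model, without convexity, reversibility or known model constants. If the drift is known to be a gradient and $\Sigma$ is uniformly positive definite, the optimal constant is instead a Kantorovich–Rubinstein transport cost. For general drifts, and for gradient drifts with constant isotropic noise, procedures whose queries are asymptotically distributed according to $\pi$ have the optimal constant $\{\pi(|\Sigma^{1/2}\nabla f|^2)\}^{1/2}$. In a double well, this restriction costs a factor exponential in the inverse temperature.

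## Contents

1. Introduction
2. Model and main results
3. Expansion around a pilot drift
4. The estimator and its computed normalizer
5. Lower bounds for adaptive queries
6. Examples and the cost of equilibrium queries

A. Uniform Poisson estimates for measurable drifts

## 1 Introduction

Suppose that the drift of the diffusion $dX_t=b(X_t)\,dt+\sqrt\delta\,dB_t$ can be evaluated only with noise, and that $m$ evaluations are available to build a confidence interval for the invariant mean $\theta=\pi h$. Stochastic gradient Langevin dynamics (SGLD) [WT11] spends them along a discretized trajectory and reports a time average. The error of that average is governed by the energy $\pi|\nabla f|^2$ of the Poisson solution $f$. We ask how short the interval can be when the evaluations may be placed and combined in any way.

The answer is again a functional of $\nabla f$, now a first moment. Write $\Sigma(x)$ for the noise covariance and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Theorems 2.3 and 2.4 show that the optimal half-width is asymptotic to $\pi(|\Sigma^{1/2}\nabla f|)\,z_\alpha/\sqrt m$ throughout the range $z_\alpha=o(\sqrt m)$. They hold in every fixed dimension, for Lipschitz dissipative drifts and regular, nondegenerate noise with four moments. The observable need only be measurable with polynomial growth, so probabilities of sets are included. When $b$ is known to be a gradient, the constant becomes $2/\delta$ times the cost of transporting $(h-\theta)_+\pi$ to $(h-\theta)_-\pi$ in the metric defined by $\Sigma$. Theorem 2.6 finds the best constant for procedures that place their queries according to $\pi$, as SGLD does, whatever they then do with the answers.

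Dai, Fan, and Lu [DFL26] proved self-normalized moderate deviations for SGLD. Sun [Sun26], our starting point, obtained confidence intervals by computing the Poisson normalizer from exact coefficient evaluations and known envelopes. The conditions there force $z_\alpha=o(m^{1/6})$ and half-widths of larger order than $z_\alpha m^{-1/3}$, or $z_\alpha m^{-2/5}$ after bias correction. Within that range Sun proves a two-sided relative tail approximation, whereas we bound the noncoverage from above and optimize the length. The rates $m^{-1/3}$ and $m^{-2/5}$ go back to [TTV16] and [DSM+16]. Multilevel methods reach $m^{-1/2}$ up to logarithms under contractivity [GMS+20]. Worst-case orders for drawing one sample with stochastic gradients are studied in [CBL22, CCDR26, OW26]. None of these works identifies the optimal constant at a given model. In stochastic optimization that constant is known through Polyak and Juditsky [PJ92] and Duchi and Ruan [DR21], and our theorems are a counterpart for invariant means.

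Several ingredients are classical. The derivative of $\theta$ with respect to $b$ is the linear response formula; see [AJLR18]. Elfving [Elf52] showed that optimal design for a linear functional is an $L^1$ problem. Related variational problems appear in path sampling [GM98], mass optimization [BB01] and importance sampling for Langevin dynamics [CLSV23].

The main difficulty is that $\theta$ is nonlinear in $b$. A Lipschitz drift can be learned only at rate $m^{-1/(d+2)}$, so the quadratic remainder bound for a one-step correction is not $o(m^{-1/2})$ once $d\ge2$. We use a much coarser pilot and expand $\theta$ to a growing order. Each term is approximated by a polynomial in finitely many drift values whose coefficients have controlled $\ell^1$ norm. All nonlinear terms can then be estimated to negligible error with a vanishing share of the budget. This step combines higher-order bias correction, in the spirit of [RLTV08], with Monte Carlo summation of a Neumann series, as in [HM93].

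Our results concern the number of queries. The procedure solves Poisson equations for a known pilot drift, and we make no claim about its arithmetic cost or its dependence on dimension. The lower bound assumes fresh noise at each query, so it does not cover reuse of one minibatch at several points.

Section 2 states the results. Sections 3 and 4 construct the interval, Section 5 proves the lower bounds, and Section 6 compares the constants in examples. Appendix A contains the Poisson estimates.

## 2 Model and main results

### 2.1 Queries and assumptions

Fix $d\in\mathbb N$, $\delta>0$, and a Borel function $h:\mathbb R^d\to\mathbb R$ of polynomial growth that is not almost everywhere constant. An *oracle* is a Markov kernel $Q$ on $\mathbb R^d$. A query at $x$ returns $G(x)\sim Q(x,\cdot)$, conditionally independently of the past. Put

$$b(x)=\mathbb EG(x),\qquad \Sigma(x)=\operatorname{Cov}G(x).$$

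A *procedure* knows $d,\delta,h$. It chooses each query point measurably from the earlier answers and auxiliary randomness. By adding queries that are ignored, we may assume that a procedure with budget $m$ makes exactly $m$ queries $X_1,\dots,X_m$.

**Assumption 2.1.** *For some $A\ge1$ and all $x,y\in\mathbb R^d$,*

$$\langle x,b(x)\rangle\le A-|x|^2/A,\qquad |b(x)-b(y)|\le A|x-y|,\qquad \mathbb E|G(x)|^4\le A^4(1+|x|)^4 .$$

Let $\mathcal C_{\rm gen}(A)$ be the class of these oracles, and let $\mathcal C_{\rm grad}(A)$ be the subclass in which $b=-\nabla U$ for some $U$. The symbol $\star$ stands for either gen or grad. Coverage will need only Assumption 2.1. To identify the optimal length we need slightly more.

**Assumption 2.2.** *An oracle $Q\in\mathcal C_\star(A)$ is called regular if:*

(i) *$\|\Sigma(x)-\Sigma(y)\|\le C(1+|x|+|y|)^C|x-y|$ for some $C$ and all $x,y$;*

(ii) *$\Sigma$ is invertible almost everywhere when $\star={\rm gen}$, and $\Sigma\succeq\sigma_-^2I$ for some $\sigma_->0$ when $\star={\rm grad}$.*

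The standing hypotheses of [Sun26] imply Assumption 2.1 and condition (i).

### 2.2 Three Poisson constants

Let $L_b=b\cdot\nabla+\frac\delta2\Delta$. Let $\pi$ be its invariant law, with density $p$, and set $\theta=\pi h$. Lemma 3.1 provides a $C^1$ solution $f$ of $L_bf=h-\theta$ with polynomial growth. Define the flux

$$j_0=-p\,\nabla f .$$

Let $\mathcal W_{\rm gen}=\{0\}$, and let $\mathcal W_{\rm grad}$ be the space of smooth, compactly supported, divergence-free vector fields. Set

$$K_\star=\inf_{w\in\mathcal W_\star}\int|\Sigma^{1/2}(j_0+w)|\,dx,\qquad K_{\rm eq}=\big\{\pi(|\Sigma^{1/2}\nabla f|^2)\big\}^{1/2}. \tag{1}$$

Thus $K_{\rm grad}\le K_{\rm gen}=\pi(|\Sigma^{1/2}\nabla f|)\le K_{\rm eq}$.

For a regular gradient oracle, Lemma 5.1 shows that

$$K_{\rm grad}=\frac2\delta\,W_\Sigma\big((h-\theta)_+\pi,\ (h-\theta)_-\pi\big). \tag{2}$$

Here $W_\Sigma$ is the optimal transport cost for the distance $d_\Sigma$ in which a path $\omega$ has length $\int|\Sigma^{1/2}(\omega_t)\dot\omega_t|\,dt$.

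### 2.3 Optimal intervals

Write $\overline\Phi=1-\Phi$, so that $2\overline\Phi(z_\alpha)=\alpha$.

**Theorem 2.3** (Attainment)**.** *For each $\star$ there is a procedure which, given $m$ and $\alpha\in(0,1/2]$, makes $m$ queries and returns numbers $\widehat\theta$ and $\widehat K$ with the following properties.*

(i) *For every $A$ there is $N_0=N_0(A,d,\delta,h)$ such that $m\ge N_0\log(1/\alpha)$ implies*

$$\sup_{Q\in\mathcal C_\star(A)}\mathbb P_Q\Big(|\widehat\theta-\theta|>\frac{\widehat Kz_\alpha}{\sqrt m}\Big)\le\alpha .$$

(ii) *For every regular $Q$ and every $\epsilon>0$, we have $\mathbb P_Q(|\widehat K-K_\star|>\epsilon)=o(\alpha)$ as $m/\log(1/\alpha)\to\infty$.*

*The procedure does not depend on $A$ or $\Sigma$.*

Let $I_m$ be intervals computed from $m$ queries, with lengths $|I_m|$. Call them *honest at levels $\alpha_m$* for the model $\star$ if, for every $A$,

$$\sup_{Q\in\mathcal C_\star(A)}\mathbb P_Q(\theta\notin I_m)\le\alpha_m\quad\text{for all large }m .$$

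**Theorem 2.4** (Lower bound at each oracle)**.** *Let $\alpha_m\in(0,1/2]$ satisfy $\log(1/\alpha_m)=o(m)$, and let $I_m$ be honest at these levels for the model $\star$. For every regular $Q$ and every $0<\kappa<K_\star$,*

$$\limsup_{m\to\infty}\mathbb P_Q\Big(|I_m|\le\frac{2\kappa z_{\alpha_m}}{\sqrt m}\Big)<1 . \tag{3}$$

*If $\alpha_m\to0$, the probability in (3) tends to zero.*

The range of levels cannot be extended to $\alpha_m\le e^{-cm}$. Given another admissible drift $b'$, consider the oracle that returns $G(x)$ with probability $1-\epsilon$ and $\{b'(x)-(1-\epsilon)b(x)\}/\epsilon$ otherwise. It has drift $b'$, so honesty gives $\mathbb P_Q(\theta(b')\notin I_m)\le\alpha_m(1-\epsilon)^{-m}$. For small $\epsilon$ this tends to zero, and honest intervals therefore cannot shrink.

The same constant governs quadratic risk. For $Q\in\mathcal C_\star(A)$, let $\mathcal N_m(Q)$ consist of the oracles $Q'\in\mathcal C_\star(2A)$ with $|b'-b|+\|\Sigma'-\Sigma\|\le m^{-1/4}$ everywhere.

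**Corollary 2.5** (Local minimax risk)**.** *For every regular $Q$,*

$$\lim_{m\to\infty}\ \inf_{\widetilde\theta}\ \sup_{Q'\in\mathcal N_m(Q)}m\,\mathbb E_{Q'}\big(\widetilde\theta-\theta(Q')\big)^2=K_\star^2,$$

*where the infimum is over all procedures with $m$ queries.*

Say that a sequence of procedures *queries at equilibrium* under $Q$ if $m^{-1}\sum_{n\le m}g(X_n)\to\pi g$ in $\mathbb P_Q$-probability for every bounded continuous $g$. SGLD has this property under the hypotheses of [Sun26, Theorem 2.2] for the uncorrected average. To see this, apply that theorem and [Sun26, Lemma A.3] to smooth compactly supported observables.

**Theorem 2.6** (Equilibrium queries)**.** *Let $Q$ be regular. Suppose that $\star={\rm gen}$, or that $\star={\rm grad}$ and $\Sigma\equiv\sigma^2I$. For procedures that query at equilibrium under $Q$, Theorem 2.4 holds with $K_{\rm eq}$ in place of $K_\star$. Conversely, there is a procedure that satisfies Theorem 2.3 with $K_{\rm eq}$ in place of $K_\star$ and queries at equilibrium under every regular oracle as $m/\log(1/\alpha)\to\infty$.*

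For $\Sigma\equiv\sigma^2I$ we have $K_{\rm eq}^2=\sigma^2\pi|\nabla f|^2$. Up to the factor $\sigma^2$, the limiting normalizer of [Sun26] is therefore the efficiency bound for equilibrium queries.

## 3 Expansion around a pilot drift

Put $s=\log(1/\alpha)$, $N=m/s$, $\ell=\log N$, $z=z_\alpha$, and

$$R=\lceil2\ell\rceil,\qquad \rho=1/\lceil e^{\sqrt\ell}\,\rceil,\qquad\gamma=\ell^{-1/2},\qquad n_*=\lceil2\sqrt\ell\,\rceil .$$

In Sections 3 and 4, $Q\in\mathcal C_\star(A)$ and $N$ is sufficiently large. Unless stated otherwise, this threshold and the constants $c,C$ depend only on $A,d,\delta,h$. The letter $\Lambda$ denotes a quantity of the form $C\ell^C$, which may change from line to line. For each fixed $a>0$,

$$\Lambda\rho^a\to0,\qquad\rho^{-a}=N^{o(1)} .$$

We also use $z\ge2/3$ and $z^2\asymp s$, uniformly in $\alpha\le1/2$.

### 3.1 The comparison identity

Let $\mathcal D(A)$ be the set of Borel vector fields $a$ with $\langle x,a(x)\rangle\le A-|x|^2/A$ and $|a(x)|\le A(1+|x|)$. Write $P^a_t$ for the semigroup generated by $L_a$.

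**Lemma 3.1** (Uniform Poisson estimates)**.** *Let $a\in\mathcal D(A)$ and $k\ge2$. The following hold with $C=C(A,d,\delta,k)$.*

(i) *There is a unique invariant law $\pi_a$. It has an almost everywhere positive density, and $\pi_a(e^{|x|})\le C$.*

(ii) *If $g$ is Borel and $|g|\le(1+|x|)^k$, then $\mathcal R_ag=\int_0^\infty(P^a_tg-\pi_ag)\,dt$ belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$, and*

$$L_a\mathcal R_ag=\pi_ag-g\ \text{ a.e.},\qquad|\mathcal R_ag|+|\nabla\mathcal R_ag|\le C(1+|x|)^{k+1}.$$

(iii) *If $u\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and $u,\nabla u,L_au$ have polynomial growth, then $\pi_a(L_au)=0$.*

The proof is in Appendix A. We take $f=-\mathcal R_bh$, so that $j_0=p\nabla\mathcal R_bh$. Applying (iii) for a second drift $a'$ to $u=\mathcal R_ag$ gives

$$\pi_{a'}g=\pi_ag+\pi_{a'}\big((a'-a)\cdot\nabla\mathcal R_ag\big). \tag{4}$$

### 3.2 The pilot

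We use medians of means [NY83]. The *median estimate of $\mathbb EY$ with group size $n$* is the median of $n_g=2\lceil4s+8\ell\rceil+1$ independent averages, each of $n$ independent copies of $Y$. It uses at most $\Lambda sn$ copies. By the inequalities of Chebyshev and Hoeffding,

$$\mathbb P\Big(|\text{estimate}-\mathbb EY|>2\sqrt{\mathbb EY^2/n}\Big)\le e^{-n_g/8}\le\alpha N^{-2}. \tag{5}$$

Divide $D=[-R,R)^d$ into half-open cubes of side $\rho$. There are $N^{o(1)}$ of them. At the lower corner of each cube, compute median estimates of the entries of $\mathbb EG$ and of the symmetric matrix $\mathbb EGG^\top$, with group size $\lceil\sqrt N\rceil$. Round them to multiples of $1/N$ and call the results $\widehat b$ and $\widehat M$. On that cube use the constant values

$$\widehat b,\qquad\widehat\Sigma=(\widehat M-\widehat b\,\widehat b^\top)_+ +\gamma I,$$

where $(\cdot)_+$ is projection onto the positive semidefinite matrices. Outside $D$ put $\widehat b(x)=-x$. The pilot has countably many possible values, so all later choices based on it are measurable. It uses $mN^{-1/2+o(1)}$ queries.

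Let $b^D$ equal $b$ on $D$ and $-x$ outside $D$. Put $v=b^D-\widehat b$, which vanishes outside $D$. Let $\mathcal G_0$ be the event that all pilot estimates meet the error bound in (5). On $\mathcal G_0$ their errors are at most $\Lambda N^{-1/4}$, whence

$$\|v\|_\infty\le C\rho,\qquad\widehat b,\ b^D\in\mathcal D(2A),\qquad\gamma I\preceq\widehat\Sigma\preceq\Lambda I . \tag{6}$$

Write $\widehat\pi$, $\widehat p$ and $\widehat{\mathcal R}$ for the invariant law, its density and the operator $\mathcal R_{\widehat b}$. They exist for every outcome of the pilot and require no further queries. The pilot flux is

$$\widehat j=\mathbf 1_D\,\widehat p\,\nabla\widehat{\mathcal R}h .$$

### 3.3 A polynomial with summable coefficients

Subdivide the pilot cubes into half-open cubes $F$ of side $\rho/\lceil N\rceil$, with lower corners $y_F$. For an index $e=(F,i)$ with $1\le i\le d$, set

$$v_e=v_i(y_F),\qquad T_eg=\mathbf 1_F\,\partial_i\widehat{\mathcal R}g .$$

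Define

$$c_{e_1\dots e_k}=\widehat\pi(T_{e_1}\cdots T_{e_k}h),\qquad C_k=\sum|c_{e_1\dots e_k}|,\qquad \Pi_k=\sum c_{e_1\dots e_k}\,v_{e_1}\cdots v_{e_k},$$

where the sums run over all $k$-tuples of indices. The coefficients are known to the procedure, while the numbers $v_e$ are not.

**Proposition 3.2** (Expansion)**.** *On $\mathcal G_0$ we have $C_k\le\Lambda^k$ for all $k$, with $\Lambda$ independent of $k$, and*

$$\Big|\theta-\widehat\pi h-\int\widehat j\cdot v\,dx-\sum_{k=2}^{n_*}\Pi_k\Big|\le\frac CN . \tag{7}$$

*Proof.* By Lemma 3.1 there is a fixed $\Lambda_0=C\ell^C$ such that, on $D$,

$$|\nabla\widehat{\mathcal R}h|\le\Lambda_0,\qquad|\nabla\widehat{\mathcal R}g|\le\Lambda_0\|g\|_\infty\quad\text{for bounded }g . \tag{8}$$

Let $(g_n)$ be a finite family of bounded functions, and fix $x\in D$ and a coordinate $i$. For a suitable choice of signs,

$$\sum_n|\partial_i\widehat{\mathcal R}g_n(x)|=\partial_i\widehat{\mathcal R}\Big(\sum_n\pm g_n\Big)(x)\le\Lambda_0\Big\|\sum_n|g_n|\Big\|_\infty .$$

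Only one cube $F$ contains $x$, so $\|\sum_{e,n}|T_eg_n|\|_\infty\le d\Lambda_0\|\sum_n|g_n|\|_\infty$. Also $\sum_e|T_eh|\le d\Lambda_0$. Induction gives $\sum|T_{e_1}\cdots T_{e_k}h|\le(d\Lambda_0)^k$ everywhere. Integration against $\widehat\pi$ bounds $C_k$.

By (4) and the exponential moment of $\pi$,

$$|\theta-\pi_{b^D}h|=\big|\pi\big((b-b^D)\cdot\nabla\mathcal R_{b^D}h\big)\big|\le Ce^{-R/2}\le C/N .$$

Put $Tg=v\cdot\nabla\widehat{\mathcal R}g$. Identity (4) reads $\pi_{b^D}g=\widehat\pi g+\pi_{b^D}(Tg)$, and iteration yields

$$\pi_{b^D}h=\sum_{k=0}^{n_*}\widehat\pi(T^kh)+\pi_{b^D}(T^{n_*+1}h).$$

By (6) and (8), the last term has absolute value at most $(\Lambda\rho)^{n_*+1}$. This is at most $1/N$, since $\Lambda\rho\le e^{-\sqrt\ell/2}$. The term $k=1$ equals $\int\widehat j\cdot v\,dx$.

Finally, $\Pi_k$ is obtained from $\widehat\pi(T^kh)$ by replacing $v$ on each $F$ with $v(y_F)$. Since $\widehat b$ is constant on $F$, this changes $v$ by at most $C/N$. Replacing one factor at a time gives

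$$|\Pi_k-\widehat\pi(T^kh)|\le k\Lambda(\Lambda\rho)^{k-1}/N .$$

The sum of these bounds over $k\ge2$ is at most $1/N$. □

## 4 The estimator and its computed normalizer

Each step below uses fresh queries, and expectations are conditional on the pilot.

### 4.1 Estimating the nonlinear terms

Generate a random variable $H$ as follows. For each $2\le k\le n_*$ with $C_k>0$, draw $(e_1,\dots,e_k)$ with probability $|c_{e_1\dots e_k}|/C_k$. For each position $r$, with $e_r=(F,i)$, make $\rho^{-2}$ new queries at $y_F$. Let $V_{k,r}$ be the average of their $i$th coordinates minus $\widehat b_i(y_F)$. Put

$$H=\sum_{k=2}^{n_*}C_k\operatorname{sign}(c_{e_1\dots e_k})\,V_{k,1}\cdots V_{k,k}.$$

Let $\widehat H$ be the median estimate of $\mathbb EH$ with group size $\lceil\rho^3N\rceil$.

**Lemma 4.1** (Negligible cost of the nonlinear terms)**.** *Computing $\widehat H$ takes at most $\Lambda\rho m$ queries. On $\mathcal G_0$, outside an event of conditional probability at most $\alpha N^{-2}$,*

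$$\Big|\widehat H-\sum_{k=2}^{n_*}\Pi_k\Big|\le\Lambda\sqrt{\rho/N}.$$

*Proof.* Given the indices, the $V_{k,r}$ are independent with means $v_{e_r}$. Hence $\mathbb EH=\sum_{k=2}^{n_*}\Pi_k$. By (6), their second moments are at most $\Lambda\rho^2$. Proposition 3.2 then gives

$$\|H\|_{L^2}\le\sum_{k\ge2}(\Lambda\rho)^k\le\Lambda\rho^2 .$$

The error bound follows from (5). One copy of $H$ takes at most $n_*^2\rho^{-2}$ queries, so the total is at most $\Lambda s\rho^3N\rho^{-2}=\Lambda\rho m$. □

### 4.2 Estimating the linear term

Among the fields $w\in\mathcal W_\star$ supported in the interior of $D$, choose one for which

$$\mathfrak c=\int_D|\widehat\Sigma^{1/2}(\widehat j+w)|\,dx$$

is within $\gamma$ of the infimum. Put $j=\widehat j+w$ and $q=|\widehat\Sigma^{1/2}j|/\mathfrak c$ on $D$. Draw $X$ with density $q$, make one query, and set

$$Y=\frac{j(X)\cdot\{G(X)-\widehat b(X)\}}{q(X)} . \tag{9}$$

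If $\mathfrak c=0$, put $Y=0$. In both models $\int w\cdot b\,dx=0$, and therefore

$$\mathbb EY=\int\widehat j\cdot v\,dx-\int w\cdot\widehat b\,dx . \tag{10}$$

On $\mathcal G_0$, comparison with $w=0$ gives $\mathfrak c\le\Lambda$. Hence $|j|/q\le\mathfrak c\gamma^{-1/2}\le\Lambda$ and

$$\mathbb EY^4\le\Lambda . \tag{11}$$

Let $\widehat V$ be the median estimate of $\mathbb EY^2$ with group size $\lceil\sqrt N\rceil$. Let $\overline Y$ be the average of $m'=\lfloor m(1-1/\ell)\rfloor$ further copies of $Y$, each clipped to $[-N^{1/4},N^{1/4}]$. The procedure returns

$$\widehat\theta=\widehat\pi h+\int w\cdot\widehat b\,dx+\overline Y+\widehat H,\qquad\widehat K=(1+\gamma)\widehat\kappa,\qquad\text{where }\widehat\kappa^2=\widehat V_++\gamma^2 . \tag{12}$$

The pilot, $\widehat H$ and $\widehat V$ together take at most $m/\ell$ queries once $N$ exceeds a threshold depending only on $d$. The budget is then respected on every outcome. Below that threshold the output may be arbitrary.

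Let $\mathcal G\subset\mathcal G_0$ be the event that every median estimate meets the error bound in (5). There are $N^{o(1)}$ such estimates, so

$$\mathbb P(\mathcal G^c)\le\alpha/N . \tag{13}$$

By (11), clipping changes the mean of $Y$ by at most $\Lambda N^{-3/4}$. Combining this with (7), (10) and Lemma 4.1, we obtain on $\mathcal G$

$$\big|\widehat\theta-\theta-(\overline Y-\mathbb E\overline Y)\big|\le\Lambda\sqrt{\rho/N},\qquad\mathbb EY^2\le\widehat\kappa^2\le\mathbb EY^2+2\gamma^2 . \tag{14}$$

### 4.3 Coverage

*Proof of Theorem 2.3(i).* Condition on all the median estimates, at an outcome in $\mathcal G$. Put

$$S=\overline Y-\mathbb E\overline Y,\qquad \nu=\widehat\kappa/\sqrt{m'},\qquad y=(1+\gamma/2)z .$$

We have $N^{-1/2}\le Cz/\sqrt m$ and $\widehat\kappa\ge\gamma$. The remainder in (14) is therefore at most $\gamma\widehat\kappa z/(4\sqrt m)$. Since $m'/m=1-O(\gamma^2)$, noncoverage implies $|S|>y\nu$.

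Clipping does not increase variance, so $\nu_0^2:=\operatorname{Var}S\le\nu^2$. The independent centered summands of $S$ are bounded by $\varepsilon\nu$, where

$$\varepsilon=\frac{2N^{1/4}}{\widehat\kappa\sqrt{m'}},\qquad\varepsilon(1+z)\le\Lambda N^{-1/4}.$$

Suppose first that $z^2\ge\ell^{3/4}$. Bernstein's inequality gives

$$\mathbb P(|S|>y\nu)\le2\exp\Big\{-\frac{y^2}{2(1+\varepsilon y/3)}\Big\}\le2e^{-z^2/2-\gamma z^2/4}.$$

Here $z$ is large, $\gamma z^2\ge z^{2/3}$, and $\alpha\ge ce^{-z^2/2}/z$. The bound is thus at most $\alpha/2$.

Suppose next that $z^2<\ell^{3/4}$. We may assume $\nu_0>0$. The nonuniform Berry–Esseen inequality [Pet95, Chapter 5] gives

$$|\mathbb P(\pm S>x\nu_0)-\overline\Phi(x)|\le\frac{C\varepsilon\nu}{\nu_0(1+x)^3},\qquad x\ge0 .$$

Take $x=y\nu/\nu_0\ge y$ and use $\overline\Phi(z+t)\le e^{-zt}\overline\Phi(z)$ for $t\ge0$. This yields

$$\mathbb P(|S|>y\nu)\le2\overline\Phi(y)+C\varepsilon\le\alpha(1-c\gamma)+\Lambda N^{-1/4}.$$

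In this case $\alpha\ge e^{-\ell^{3/4}}$, so the last term is $o(\gamma\alpha)$.

In both cases the conditional noncoverage probability is at most $\alpha(1-1/N)$. Adding (13) completes the proof. □

### 4.4 Convergence of the normalizer

**Lemma 4.2** (Limiting second moment)**.** *Let $Q$ be regular, and run the procedure with an oracle $Q'\in\mathcal N_m(Q)$. As $N\to\infty$,*

$$\mathbb EY^2\le K_\star(Q)^2+o(1),$$

*uniformly over $Q'$ and over outcomes in $\mathcal G_0$. If $Q'=Q$, then $\mathbb EY^2\to K_\star(Q)^2$ uniformly on $\mathcal G_0$.*

*Proof.* Unprimed coefficients refer to $Q$, and constants may depend on $Q$. On $\mathcal G_0$ we have $|b-\widehat b|\le C\rho$ in $D$, and $|b-\widehat b|\le C(1+|x|)$ everywhere. Identity (4), applied to all $g$ with $|g|\le(1+|x|)^k$, gives for each fixed $k$

$$\int(1+|x|)^k|\widehat p-p|\,dx\to0 . \tag{15}$$

The function $u=\widehat{\mathcal R}h-\mathcal R_bh$ and its gradient have uniform polynomial bounds. Moreover,

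$$L_bu=\widehat\pi h-\theta+(b-\widehat b)\cdot\nabla\widehat{\mathcal R}h\longrightarrow0\quad\text{in }L^2(\pi).$$

Lemma 3.1(iii), applied to $u^2$, gives $\delta\,\pi|\nabla u|^2=-2\pi(uL_bu)\to0$. By Cauchy–Schwarz and the polynomial bounds,

$$\pi\big((1+|x|)^k|\nabla u|^2\big)\to0\quad\text{for each }k . \tag{16}$$

Together, (15) and (16) imply

$$\int(1+|x|)\,|\widehat j-j_0|\,dx\to0 . \tag{17}$$

By Assumption 2.2(i), $\Sigma$ varies by at most $\Lambda\rho=o(\gamma)$ on each pilot cube. The pilot errors, $\|\Sigma'-\Sigma\|$ and $|v|^2$ are also $o(\gamma)$. Hence, on $D$,

$$\Sigma'+vv^\top\preceq\widehat\Sigma\preceq\Sigma+2\gamma I .$$

The first inequality gives $\mathbb EY^2\le\int j^\top\widehat\Sigma j/q=\mathfrak c^2$. Any fixed $w_0\in\mathcal W_\star$ is eventually supported inside $D$. The second inequality and (17) then give

$$\mathfrak c\le\gamma+\int|\Sigma^{1/2}(\widehat j+w_0)|+\sqrt{2\gamma}\int|\widehat j+w_0|\longrightarrow\int|\Sigma^{1/2}(j_0+w_0)| .$$

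Taking the infimum over $w_0$ proves the upper bound. If $Q'=Q$, Cauchy–Schwarz and (17) give

$$(\mathbb EY^2)^{1/2}\ge\Big(\int\frac{j^\top\Sigma j}{q}\Big)^{1/2}\ge\int|\Sigma^{1/2}(\widehat j+w)|\ge K_\star-o(1).\qquad\square$$

Theorem 2.3(ii) follows from Lemma 4.2, (13) and (14).

*Proof of the upper bound in Corollary 2.5.* Take $\alpha=1/m$ and project $\widehat\theta$ onto $[-m^{1/4},m^{1/4}]$. For large $m$ this interval contains $\theta(Q')$ for all $Q'\in\mathcal N_m(Q)$. The event $\mathcal G^c$ contributes at most $Cm^{1/2}\alpha/N=o(1/m)$ to the risk. Since now $s\le2\ell$, the remainder in (14) is $o(m^{-1/2})$. On $\mathcal G$, Lemma 4.2 bounds the conditional variance of $\overline Y$ by $(K_\star^2+o(1))/m$. □

*Proof of the converse in Theorem 2.6.* In (9) take $w=0$ and $q=\mathbf 1_D\widehat p/\widehat\pi(D)$. Then $|j|/q\le\Lambda$ by (8), so (10), (11) and the coverage proof are unchanged. By (6), (15) and (16), uniformly on $\mathcal G_0$,

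$$\mathbb EY^2=\widehat\pi(D)\int_D(\nabla\widehat{\mathcal R}h)^\top(\Sigma+vv^\top)\nabla\widehat{\mathcal R}h\,d\widehat\pi\longrightarrow K_{\rm eq}^2 .$$

All but $o(m)$ query points are conditionally independent draws from $q$, and $q\to p$ in $L^1$ by (15). The procedure therefore queries at equilibrium. □

## 5 Lower bounds for adaptive queries

Fix a regular oracle $Q\in\mathcal C_\star(A)$.

### 5.1 Dual formulas for the constants

Let $\mathcal U_{\rm gen}$ be the smooth vector fields with compact support in the open set $\{\Sigma\succ0\}$. Let $\mathcal U_{\rm grad}=\{\nabla\varphi:\varphi\in C_c^\infty\}$. For $u\in\mathcal U_\star$ define

$$\Gamma(u)=\int j_0\cdot u\,dx,\qquad\iota_u=u^\top\Sigma^{-1}u,$$

with $\iota_u=0$ off the support of $u$. The function $\iota_u$ is bounded and continuous.

**Lemma 5.1** (Duality)**.** *We have*

$$K_\star=\sup\{\Gamma(u):u\in\mathcal U_\star,\ \iota_u\le1\},$$

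*and (2) holds in the gradient model. In the two cases of Theorem 2.6,*

$$K_{\rm eq}=\sup\big\{\Gamma(u)/\sqrt{\pi\iota_u}:0\ne u\in\mathcal U_\star\big\}.$$

*Proof.* Both suprema are at most the stated constants, by Cauchy–Schwarz and because $\int w\cdot u=0$ for $w\in\mathcal W_\star$. For the reverse bounds, it suffices to find bounded fields with compact support in $\{\Sigma\succ0\}$, which are gradients when $\star={\rm grad}$. Indeed, mollification preserves gradients, and it preserves $\Gamma(u)$ and $\pi\iota_u$ in the limit. By continuity of $\Sigma$ it also preserves an almost everywhere bound $\iota_u\le1$ up to a factor $1+o(1)$.

In the general model put $g=\nabla\mathcal R_bh$. Let $\chi_n$ be continuous cutoffs, compactly supported in $\{\Sigma\succ0\}$, that increase to one there. The fields $\chi_n\Sigma g/(|\Sigma^{1/2}g|+1/n)$ give the first formula, and the fields $\chi_n\Sigma g$ give the second.

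In the gradient model, apply the Hahn–Banach theorem to the norm $\int|\Sigma^{1/2}j|$. It provides a measurable field $u$ that annihilates $\mathcal W_{\rm grad}$ and satisfies

$$|\Sigma^{-1/2}u|\le1\ \text{ a.e.},\qquad\int j_0\cdot u=K_{\rm grad}. \tag{18}$$

Testing against the divergence-free fields $(\partial_k\psi)\mathbf e_i-(\partial_i\psi)\mathbf e_k$, with $\psi\in C_c^\infty$, shows that $u$ is curl-free. Hence $u=\nabla\varphi$ for a locally Lipschitz $\varphi$. Put

$$t_n=\sigma_-(n-|x|)_+,\qquad\varphi_n=\max\{-t_n,\min(\varphi,t_n)\}.$$

Each $\varphi_n$ has compact support and satisfies $|\Sigma^{-1/2}\nabla\varphi_n|\le1$ almost everywhere. On any compact set, $\varphi_n=\varphi$ for large $n$. Since $|\nabla\varphi_n|\le A(1+|x|)$, dominated convergence gives $\int j_0\cdot\nabla\varphi_n\to K_{\rm grad}$. This proves the first formula. When $\Sigma\equiv\sigma^2I$, the second follows from the fields $\nabla\{\chi(\cdot/n)\mathcal R_bh\}$, where $\chi\in C_c^\infty$ equals one near zero.

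For (2), note that $p\propto e^{-2U/\delta}$, so $\operatorname{div}j_0=-\frac2\delta(h-\theta)p$. If $\varphi$ is 1-Lipschitz for $d_\Sigma$, then $|\Sigma^{-1/2}\nabla\varphi|\le1$ almost everywhere, and

$$\frac2\delta\,\pi\big((h-\theta)\varphi\big)=\int j_0\cdot\nabla\varphi\le K_{\rm grad}.$$

Smooth $\varphi$ with $\iota_{\nabla\varphi}\le1$ are 1-Lipschitz for $d_\Sigma$, and they approach this bound. Kantorovich–Rubinstein duality [Vil09, Chapter 5] now gives (2). □

### 5.2 Tilting the oracle

Fix $u\in\mathcal U_\star$ with $\Gamma=\Gamma(u)>0$, and fix $\epsilon>0$. Put

$$Z=G(x)-b(x),\qquad Z_M=Z\mathbf 1_{\{|Z|\le M\}},\qquad \Sigma_M=\mathbb EZ_MZ_M^\top .$$

Since $\|\Sigma-\Sigma_M\|\le\mathbb E|Z|^4/M^2$, we can choose $M$ so that $\Sigma_M\succeq\Sigma/(1+\epsilon)$ on the support of $u$. There define

$$\psi(x,G)=\big(\Sigma_M^{-1}u\big)\cdot(Z_M-\mathbb EZ_M),$$

and put $\psi=0$ elsewhere. This function is bounded, and at each $x$

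$$\mathbb E\psi=0,\qquad\mathbb E(G\psi)=u,\qquad\mathbb E\psi^2\le(1+\epsilon)\iota_u .$$

For small $|t|$, the kernel $Q_t=(1+t\psi)Q$ is thus an oracle in $\mathcal C_\star(2A)$ with drift $b+tu$. Its covariance differs from $\Sigma$ by $O(t)$ uniformly. Two applications of (4), first to $h$ and then to the bounded function $u\cdot\nabla\mathcal R_bh$, give

$$\theta_t:=\theta(Q_t)=\theta+t\Gamma+O(t^2). \tag{19}$$

The information collected by an adaptive procedure is random, so we enlarge the experiment to control it. Let $\mathsf k$ be a bounded continuous function with $\mathsf k\ge(1+\epsilon)\iota_u$. Attach an independent fair sign $\varsigma_n$ to the $n$th answer $G_n$, and put

$$\xi_n=\psi(X_n,G_n)+\varsigma_n\big\{\mathsf k(X_n)-\mathbb E[\psi(X_n,G_n)^2\mid X_n]\big\}^{1/2}.$$

Let $\mathbb P_0$ be the law of the run under $Q$, including these signs. Define $d\mathbb P_t=\prod_{n\le m}(1+t\xi_n)\,d\mathbb P_0$. Averaging over the signs shows that the queries and answers have under $\mathbb P_t$ exactly their law under $Q_t$.

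Under $\mathbb P_0$, the $\xi_n$ are bounded martingale differences with conditional variances $\mathsf k(X_n)$. Suppose that

$$\frac1m\sum_{n\le m}\mathsf k(X_n)\longrightarrow\mathcal I>0\quad\text{in }\mathbb P_0\text{-probability}. \tag{20}$$

Then $m^{-1}\sum\xi_n^2\to\mathcal I$ in probability, and the martingale central limit theorem gives $\Delta_m=m^{-1/2}\sum\xi_n\Rightarrow N(0,\mathcal I)$. For every sequence $t=t_m\to0$, expansion of the logarithm yields

$$\log\frac{d\mathbb P_t}{d\mathbb P_0}=t\sqrt m\,\Delta_m-\frac{t^2m}2\big(\mathcal I+o_{\mathbb P_0}(1)\big). \tag{21}$$

Put $\tau=\Gamma/\sqrt{\mathcal I}$. For $t=\lambda/\sqrt m$, relation (21) is local asymptotic normality, and it implies that $\mathbb P_t$ is contiguous to $\mathbb P_0$. Given (19), the Hájek–Le Cam theorem [VW96, Theorem 3.11.5] states that for any estimators $\widetilde\theta_m$ and any nondecreasing, lower semicontinuous loss $\mathsf l\ge0$,

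$$\sup_{E\subset\mathbb R\text{ finite}}\ \liminf_{m}\ \max_{\lambda\in E}\ \mathbb E_{\lambda/\sqrt m}\,\mathsf l\big(\sqrt m\,|\widetilde\theta_m-\theta_{\lambda/\sqrt m}|\big)\ \ge\ \mathbb E\,\mathsf l\big(\tau|N(0,1)|\big). \tag{22}$$

### 5.3 Proofs of the lower bounds

*Proof of Theorem 2.4 and of the first part of Theorem 2.6.* For Theorem 2.4, choose $u$ with $\iota_u\le1$ and take $\mathsf k\equiv1+\epsilon$. Then (20) holds for every procedure. For Theorem 2.6, take $\mathsf k=(1+\epsilon)\iota_u$, so that (20) holds with $\mathcal I=(1+\epsilon)\pi\iota_u$. In each case Lemma 5.1 lets us choose $u$ and $\epsilon$ with $\tau>\kappa$. Fix $\kappa'\in(\kappa,\tau)$, write $z_m=z_{\alpha_m}$, and let $E_m$ be the event in (3).

Suppose that along a subsequence $\alpha_m\to0$ and $\mathbb P_0(E_m)\ge2c>0$. Take $t=\pm\kappa'z_m/(\Gamma\sqrt m)$, which tends to zero. By (19), the two values $\theta_t$ are eventually more than $2\kappa z_m/\sqrt m$ apart. On $E_m$ the interval misses one of them, so $\mathbb P_0(\theta_t\notin I_m)\ge c$ for one of the signs. Since $z_m\to\infty$, (21) gives

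$$\mathbb P_t(\theta_t\notin I_m)\ge\frac c2\exp\Big\{-\Big(\frac{\kappa'^2}{\tau^2}+o(1)\Big)\frac{z_m^2}2\Big\}.$$

This eventually exceeds $\alpha_m=\exp\{-(1+o(1))z_m^2/2\}$, which contradicts honesty. The assertion for $\alpha_m\to0$ follows.

If (3) fails, there is therefore a subsequence with $\mathbb P_0(E_m)\to1$ and $\alpha_m\to\alpha>0$. By contiguity, $\mathbb P_{\lambda/\sqrt m}(E_m)\to1$ for each $\lambda$. Let $\widetilde\theta_m$ be the midpoint of $I_m$, or zero if there is none. Honesty gives

$$\limsup_m\mathbb P_{\lambda/\sqrt m}\big(\sqrt m\,|\widetilde\theta_m-\theta_{\lambda/\sqrt m}|>\kappa'z_\alpha\big)\le\alpha\quad\text{for each }\lambda .$$

For the loss $\mathsf l(y)=\mathbf 1_{\{y>\kappa'z_\alpha\}}$, the right side of (22) is $2\overline\Phi(\kappa'z_\alpha/\tau)>\alpha$. This is a contradiction. □

*Proof of the lower bound in Corollary 2.5.* For each fixed $\lambda$, the oracle $Q_{\lambda/\sqrt m}$ eventually lies in $\mathcal N_m(Q)$. Apply (22) with $\mathsf l(y)=y^2$, $\iota_u\le1$ and $\mathsf k\equiv1+\epsilon$. By Lemma 5.1, $\tau$ can be taken arbitrarily close to $K_\star$. □

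## 6 Examples and the cost of equilibrium queries

### 6.1 Linear drifts

Let $b(x)=-\mathsf Hx$ with $\mathsf H+\mathsf H^\top\succ0$, let $\Sigma\succ0$ be constant, and let $h(x)=\mathbf a\cdot x$. Then $\nabla f=-\mathsf H^{-\top}\mathbf a$, and

$$K_{\rm gen}^2=K_{\rm eq}^2=\mathbf a^\top\mathsf H^{-1}\Sigma\,\mathsf H^{-\top}\mathbf a .$$

This is the Polyak–Juditsky variance. In the scalar model of [Sun26, Proposition 7.2], the SGLD average with step size $\eta$ has variance asymptotic to $(\delta/\eta+\sigma^2)/m$, while $K_{\rm gen}^2=\sigma^2$. The excess variance that limits the Gaussian tail range there is thus exactly the part of the error that no procedure can remove.

Knowing that the drift is a gradient can shorten the interval. Take $d=\delta=2$, $b(x)=-x$, $\Sigma=I$ and $h(x)=x_1x_2$. Then $j_0=p\,(x_2,x_1)/2$. If $K_{\rm grad}=K_{\rm gen}$, the curl-free field in (18) would equal $(x_2,x_1)/|x|$ almost everywhere. That field has curl $(x_2^2-x_1^2)/|x|^3$ away from the origin. Hence $K_{\rm grad}<K_{\rm gen}$.

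### 6.2 A double well

In one dimension $\mathcal W_{\rm grad}=\{0\}$, so the two optimal constants agree. Denote their common value by $K$. We use the potential of [Sun26, Proposition 7.1], with constant noise variance.

**Proposition 6.1** (Exponential loss at equilibrium)**.** *Let $d=1$, $h(x)=x$, $\Sigma\equiv\sigma^2>0$, and $b=-U'$, where $U(x)=x^2/2-a\log\cosh x$ and $a>1$. Let $\pm x_*$ be the minimizers of $U$, and put $\Delta_U=U(0)-U(x_*)$. There is $c=c(a)>0$ such that, as $\delta\downarrow0$,*

$$K=\frac{2\sigma}\delta\,\pi(x^2)\sim\frac{2\sigma x_*^2}\delta,\qquad\frac{K_{\rm eq}^2}{K^2}\ge c\,\delta\,e^{2\Delta_U/\delta}.$$

*Proof.* By symmetry $\theta=0$. Integration of $j_0'=-\frac2\delta xp$ gives $j_0=\frac2\delta J$, where $J(x)=\int_x^\infty yp(y)\,dy\ge0$. Therefore

$$K=\frac{2\sigma}\delta\int J=\frac{2\sigma}\delta\,\pi(x^2),\qquad K_{\rm eq}^2=\frac{4\sigma^2}{\delta^2}\int\frac{J^2}p .$$

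The two minima are nondegenerate. Laplace's method shows that $\pi$ concentrates equally at $\pm x_*$ and that $\pi(x^2)\to x_*^2$. For $|x|\le\sqrt\delta$ it also gives $J(x)\ge c$ and $p(x)\le C\delta^{-1/2}e^{-2\Delta_U/\delta}$. Restricting the last integral to this interval proves the claim. □

The relative weight of the two wells depends on the drift across the barrier, where $\pi$ has exponentially little mass. The optimal query density $|j_0|/\int|j_0|$ converges instead to the uniform law on $[-x_*,x_*]$. By Theorem 2.6, no control variate, extrapolation or other processing of equilibrium queries recovers the resulting loss.

## A Uniform Poisson estimates for measurable drifts

*Proof of Lemma 3.1.* The drift has linear growth. By Girsanov's theorem, the equation has a unique weak solution, and its transition laws are equivalent to Lebesgue measure. For $V=(1+|x|^2)^{k/2}$, and also for $V=\exp\sqrt{1+|x|^2}$, direct calculation gives

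$$L_aV\le C-V/C,\qquad\text{and hence}\qquad P_t^aV\le e^{-t/C}V+C^2, \tag{23}$$

uniformly over $a\in\mathcal D(A)$.

The process $(1-t)x+\sqrt\delta B_t$ has law $\mu=N(0,\delta I)$ at time one. Comparing it with the diffusion by Girsanov's theorem gives

$$\operatorname{KL}\big(\mu\,\|\,P^a_1(x,\cdot)\big)\le C(1+|x|^2).$$

Consequently, $\mu(S)\ge1/2$ implies $P_1^a(x,S)\ge e^{-C(1+|x|^2)}$. Every Borel set or its complement has $\mu$-measure at least $1/2$. On each ball, the total variation distance between $P^a_1(x,\cdot)$ and $P^a_1(y,\cdot)$ is therefore bounded away from one, uniformly in $a$.

We now use the argument of Hairer and Mattingly for Harris' theorem [HM11]. For a small $\epsilon>0$, the kernel $P_1^a$ strictly contracts the transport distance with cost $\mathbf 1_{\{x\ne y\}}\{2+\epsilon V(x)+\epsilon V(y)\}$. Contraction follows from (23) when $V(x)+V(y)$ is large, and from the total variation bound otherwise. Its rate depends only on the preceding constants. There is thus a unique invariant law, with $\pi_aV\le C$ and

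$$|P^a_tg(x)-\pi_ag|\le Ce^{-t/C}V(x)\qquad\text{whenever }|g|\le V .$$

This proves (i), together with the bound $|\mathcal R_ag|\le C(1+|x|)^k$.

Pardoux and Veretennikov [PV01, Theorem 1] show that $\mathcal R_ag$ lies in every $W^{2,q}_{\rm loc}$ and solves the Poisson equation. Their theorem covers a constant nondegenerate diffusion matrix, a locally bounded Borel drift with the present inward bound, and a source of polynomial growth.

For the gradient bound, rescale the ball of radius $r=1/(1+|x|)$ about $x$ to the unit ball. The rescaled drift is bounded by $C$. The interior $W^{2,q}$ estimate [GT01, Theorem 9.11], with $q>d$, and Sobolev embedding give

$$|\nabla\mathcal R_ag(x)|\le C\Big(r^{-1}\sup_{B(x,r)}|\mathcal R_ag|+r\sup_{B(x,r)}|g-\pi_ag|\Big)\le C(1+|x|)^{k+1}.$$

This proves (ii).

For (iii), apply the Itô–Krylov formula [Kry80, Section 2.10] to $u$ along the stationary diffusion. The polynomial bounds and (i) make all terms integrable and the stochastic integral a martingale. Taking expectations gives $\pi_a(L_au)=0$. □
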